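# HOW SMALL A PILOT CAN PREDICT THE GAIN OF GRAPH-TO-SEQUENCE DISTILLATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before building a graph teacher on $N$ users, one would like to learn from a pilot of $m\ll N$ users whether distilling it into a sequential recommender will help. We determine how small the pilot can be for teachers that propagate interaction counts for $L$ steps. On sparse graphs with polynomial-size catalogs, predicting the log-likelihood gain within $\varepsilon\log N$ takes
$$m=\Theta\Big(N\big(\log(1/\varepsilon)/\log N\big)^{1/L}\Big)$$
users. Our estimator, TADPOLE, attains this bound by rerunning the pipeline on $O(\log N)$ subsamples, and no estimator does better. The proof rests on a structure theorem: for any nonnegative degree-$L$ statistic $H$ of a Poisson sample of mean size $t$, the function $\mathbb E e^{-H}$ is completely monotone in $t^L$. The $m\log m$ forecasting horizon for unseen species is thus the first case of a law $m(\log m)^{1/L}$ for learning curves. In contrast, predicting Hit@10 requires $\Omega(N)$ users, even when $L=1$.

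## 1 INTRODUCTION

A sequential recommender predicts the next item from one user's history, while a graph recommender borrows evidence from other users. Knowledge distillation (KD; Hinton et al., 2015) combines the two through their output distributions. FROGS (Anonymous, 2027) takes this approach and asks whether its benefit can be known in advance.

The criterion in FROGS compares upper bounds on error and requires both models to have been trained. That paper closes by suggesting that the gain could instead be estimated from a small sample. The obstacle is that a small sample contains a different graph. Keeping a fraction $\rho$ of the users keeps only a fraction $\rho^L$ of the paths through $L$ distinct users. A teacher can therefore be harmful in the pilot and valuable at full scale. The task is to extrapolate a learning curve without assuming its shape.

**Our contributions.** We prove that the learning curves of a broad class of predictors, including count-based graph teachers and their distillation targets, are built from the functions $1-e^{-\theta N^L}$. This holds for every data distribution. We derive an estimator whose error is $N^{-c(m/N)^L}$ times the range of the loss, and we prove a matching lower bound for the graph teacher itself. This gives a distillability criterion for the actual gain, together with its sample complexity. Finally, we show that no sublinear pilot can predict the hit rate.

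## 2 RELATED WORK

**Criteria for Distillation.** Xie et al. (2026) and Dang et al. (2026) analyze when distillation helps in linear and generalized linear models. A gain identity and a decision rule appear in arXiv:2612.33771. Our question concerns a teacher whose training data are mostly unobserved.

**Extrapolating from a Sample.** Good & Toulmin (1956) and Efron & Thisted (1976) forecast the discovery of new species. The horizon $m\log m$ was attained by Orlitsky et al. (2016) and Valiant & Valiant (2016), and the former proved it optimal. Species curves are mixtures of exponentials term by term (Boneh et al., 1998). Graph paths overlap, so they have no such decomposition, and Theorem 1 supplies a replacement. Klusowski & Wu (2018) estimate motif counts from sampled graphs. Brown & Grabovsky (2024) study the extrapolation of completely monotone functions.

**Predicting Learning Curves.** Scaling laws (Hestness et al., 2017) assume a parametric curve. Kong & Valiant (2018) estimate the risk of the best linear predictor from a sample sublinear in the dimension. We estimate the risk at a specified larger sample size. Schaeffer et al. (2023) attribute abrupt changes in scaling curves to discontinuous metrics, and Theorem 4 is an impossibility result in that spirit. Our lower bounds use moment matching, following Wu & Yang (2019) and Polyanskiy et al. (2017).

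## 3 TADPOLE

There are $M$ items. A user record $z=(x,y)$ consists of a history $x$ and a next item $y$, with at most $n$ items in total. Let $r_x,r_z\in\mathbb N^M$ be the item-count vectors. Records are drawn independently from an unknown population $P$, and $S_k$ denotes a sample of $k$ records. For a predictor $\hat p_S(y|x)$ trained on $S$, define the gain over its untrained version by
$$g(S,z)=\log\frac{\hat p_S(y|x)}{\hat p_\emptyset(y|x)},\qquad \mathcal G(S)=\mathbb E_{z\sim P}\,g(S,z),\qquad G(k)=\mathbb E\,\mathcal G(S_k).$$
The goal is to estimate $G(N)$ from a pilot $S_m$. Write $\rho=m/N\le1$.

### 3.1 Graph Teacher and Distillation Target

Let $s(y|x)\ge M^{-2}$ be any fixed sequential model. Let $R$ be the interaction matrix of $S$, and put $A=R^\top R=\sum_{z\in S}r_zr_z^\top$. The depth-$L$ teacher $q_S$ and the distillation target with weight $\lambda\in(0,1)$ are
$$W_y=(A^Lr_x)_y,\quad W=\sum_yW_y,\quad q_S(y|x)=\frac{s(y|x)+W_y}{1+W},\quad \hat p_S=(1-\lambda)s+\lambda q_S.\tag{1}$$
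For $L=1$, neighbors are weighted by the overlaps $\langle r_x,r_z\rangle$, as in the user graph $RR^\top$ of FROGS. The target minimizes $(1-\lambda)\mathrm{KL}(s\|\cdot)+\lambda\mathrm{KL}(q_S\|\cdot)$, so it models a student with no fitting error. Since $\hat p_\emptyset=s$, distillation improves the expected log-loss exactly when $G(N)>0$.

### 3.2 Positive Predictors

A *positive statistic of degree $L$* is a function
$$H(S)=\sum_{T\subseteq S,\ |T|\le L}h(T),\qquad h\ge0,$$
where the sum runs over subsets of sample positions and $h$ depends only on the multiset of records. Positive statistics are closed under sums and products, and degrees add under products.

A *positive predictor of degree $L$* has the form $\hat p_S(y|x)=H_{x,y}(S)/H_x(S)$, where each $H_{x,y}$ is such a statistic, $H_{x,y}(\emptyset)>0$, and $H_x=\sum_yH_{x,y}$. Predictor (1) is one, with
$$H_{x,y}=s(y|x)\big(1+(1-\lambda)W\big)+\lambda W_y,\qquad H_x=1+W.$$
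Other examples are additively smoothed Markov chains, kernel smoothers, and polynomial graph filters with nonnegative coefficients and fixed nonnegative user and item weights. The class is closed under mixtures (distillation) and normalized products (logit fusion), with degrees adding.

### 3.3 Distillability Criterion

TADPOLE stands for Teacher Assessment by Depth-aware POLynomial Extrapolation. Given $\gamma\in(0,1/4]$, set
$$J=\lfloor(\gamma/4)\log N\rfloor,\qquad D=\lceil J(2/\rho)^L\rceil,\qquad t_i=N(i/D)^{1/L}\le m/2\quad(1\le i\le J).$$
Let $X$ be a sum of $D$ independent random signs, and let $T_k$ be the Chebyshev polynomial of degree $k$. Define weights $\omega_i$ by the polynomial identity
$$\sum_{i=1}^J\omega_i(1-u^i)=\mathbb E\big[(1-T_{|X|}(u))\,\mathbf 1\{|X|\le J\}\big].\tag{2}$$
This is possible because the right side has degree at most $J$ and vanishes at $u=1$.

For each $i$, train on the first $\lfloor t_i\rfloor$ pilot records, and let $\hat g_i$ be the average gain on the last $\lfloor m/2\rfloor$ records. Output
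$$\widehat G=\sum_{i=1}^J\omega_i\hat g_i,$$
and distill if $\widehat G>0$. If $m<N/\log N$, output $\widehat G=0$ instead.

## 4 THEORETICAL ANALYSIS

**Notation.** Let $\Pi_t$ be a sample whose size is Poisson with mean $t$. For a positive predictor, $\mathcal G=\phi_1-\phi_2$, where
$$\phi_1(S)=\mathbb E_z\log\frac{H_{x,y}(S)}{H_{x,y}(\emptyset)},\qquad \phi_2(S)=\mathbb E_z\log\frac{H_x(S)}{H_x(\emptyset)}.$$
Positive constants $c,C,\rho_0,\varepsilon_0$ depend only on $L,\lambda,\gamma$, and $N$ is sufficiently large.

**Assumptions.** Let $\Lambda\ge1$ satisfy $H_{x,y}(S)\le e^\Lambda H_{x,y}(\emptyset)$ whenever $|S|\le2N$. For (1) with $n\le N$, we can take $\Lambda=C\log(MN)$, because $W\le n(2Nn^2)^L$.

The gain is *$\gamma$-stable* if $\mathcal G(S_k)$ has standard deviation at most $\Lambda N^{-\gamma}$ for $\sqrt N\le k\le N$. This says that the gain is reproducible across training samples. A population is *sparse* if, for some $\Delta\ge1$ with $n\Delta\le N^{1/(4L)}$, each item occurs in a random record with probability at most $\Delta/N$. Theorem 1 needs none of these conditions.

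**Theorem 1 (Structure of learning curves)** *For every population and every positive statistic $H$ of degree $L$, there is a finite positive measure $\nu$ on $[0,\infty)$ such that*
$$\mathbb E\,e^{-H(\Pi_t)}=\int e^{-\theta t^L}\,\nu(d\theta)\qquad\text{for all }t\ge0.\tag{3}$$
*The exponent $L$ cannot be lowered. For every positive predictor of degree $L$, there are positive measures $\nu_1,\nu_2$ such that*
$$\mathbb E\,\phi_j(\Pi_t)=\int\big(1-e^{-\theta t^L}\big)\,\nu_j(d\theta),\qquad j=1,2.\tag{4}$$

**Theorem 2 (Prediction error of TADPOLE)** *For every positive predictor of degree $L$ with a $\gamma$-stable gain,*
$$\mathbb E|\widehat G-G(N)|\le C\Lambda\,N^{-c\rho^L}.$$
*Predictor (1) has a $\frac1{10}$-stable gain on every sparse population. If $L=1$, this also holds on every population with $n\le N^{1/40}$, whatever the item popularities.*

**Theorem 3 (Matching lower bound)** *Consider (1) with uniform $s$, $M\ge N^3$ and $\rho\le\rho_0$.*

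*(a) For every estimator $\widetilde G$ based on $S_m$, some sparse population has*
$$\mathbb E|\widetilde G-G(N)|\ge c\,N^{-C\rho^L}\log M-C\log\log N.$$

*(b) Let $M=N^3$ and $m\le C_0N/(\log N)^{1/L}$ for any constant $C_0$. For some constant $c_0>0$ depending also on $C_0$, every test between $G(N)\ge c_0$ and $G(N)\le-c_0$ errs with probability at least $1/2-o(1)$ on some sparse population.*

**Theorem 4 (Hit rate needs a linear pilot)** *Consider (1) with $L=1$, uniform $s$ and $M\ge N^3$. Let $\mathrm{Hit}(N)$ be the probability that the next item is among the ten items ranked highest by $\hat p_{S_N}$. If $m\le\rho_0N$, every test between $\mathrm{Hit}(N)\ge0.7$ and $\mathrm{Hit}(N)\le0.01$ errs with probability at least $1/2-o(1)$ on some sparse population.*

**Corollary 1 (Optimal pilot size)** *Let $N^3\le M\le N^{10}$ and $(\log N)^{-2}\le\varepsilon\le\varepsilon_0$. The smallest pilot that estimates the gain of (1) with expected error at most $\varepsilon\log N$, for all $s$ and all sparse populations, has size*
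$$\Theta\Big(N\big(\log(1/\varepsilon)/\log N\big)^{1/L}\Big).$$

**Corollary 2 (Distillability criterion)** *In the same setting, let $m\ge CN(\log\log N/\log N)^{1/L}$. The model selected by the sign of $\widehat G$ has expected log-loss within $1/\log N$ of the better of $s$ and $\hat p_{S_N}$.*

**Corollary 3 (First appearance of a pattern)** *Let the vertices of a finite hypergraph, whose edges have between $1$ and $L$ vertices, arrive at independent exponential times with arbitrary rates. If $T$ is the first time an edge is complete, then $T^L$ is a mixture of exponential distributions.*

Theorem 1 says that, however the paths overlap, the curve has the same form as a species curve run on the clock $t^L$. That clock can be extrapolated by a logarithmic factor, so the number of users can be extrapolated by the $L$-th root of a logarithm. Theorem 3 shows that inspecting the pilot graph cannot improve on this order. Corollary 3 applies outside recommendation. For example, the probability that a random graph with edge probability $1-e^{-t}$ is triangle-free is completely monotone in $t^3$.

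## 5 CONCLUSIONS

The likelihood gain from a count-based graph teacher can be predicted from a vanishing fraction of its users. The optimal fraction is governed by the teacher's depth and vanishes only logarithmically. For the hit rate, no vanishing fraction suffices.

The analysis has three limitations. First, it does not cover embeddings learned by gradient descent, or normalization by sampled degrees at every layer, both of which LightGCN uses. Second, for deciding only the sign of the gain, Corollary 2 and Theorem 3(b) differ by a factor $(\log\log N)^{1/L}$. Third, the results are worst-case and asymptotic, and we have not evaluated the estimator empirically.

## A PROOFS FOR THEORETICAL ANALYSIS

### A.1 Preliminary Lemmas

**Lemma 1 (Fixed and Poisson sample sizes)** *For $4\le t\le N$ and $j=1,2$, we have $|\mathbb E\phi_j(\Pi_t)-\mathbb E\phi_j(S_{\lfloor t\rfloor})|\le C\Lambda/\sqrt t$.*

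*Proof.* Put $f(k)=\mathbb E\phi_j(S_k)$, and let $H$ be any $H_{x,y}$ or $H_x$. For $|S|=k\le2N$, let
$$a_i=1-H(S\setminus z_i)/H(S)\in[0,1-e^{-\Lambda}].$$
Each term of $H$ involves at most $L$ records, so $\sum_ia_i\le L$. Convexity gives $-\log(1-a_i)\le2\Lambda a_i$. By exchangeability,
$$0\le f(k)-f(k-1)\le2L\Lambda/k\qquad(k\le2N).$$
For $k>2N$, a random subsample of size $2N$ retains each term of $H$ with probability at least $(N/k)^L$. Hence $H(S)\le(k/N)^Le^\Lambda H(\emptyset)$. Thus $0\le f(k)\le\Lambda+Lk/N$ for all $k$.

Let $Y\sim\mathrm{Poi}(t)$. On the event $|Y-t|\le t/2$, we have $|f(Y)-f(\lfloor t\rfloor)|\le4L\Lambda(|Y-t|+1)/t$. The complementary event has probability at most $4/t$, and $\mathbb Ef(Y)^2\le C\Lambda^2$. Cauchy–Schwarz completes the proof. □

The next lemma is a relative-error form of the approximation of Newman & Rivlin (1976), using the random-walk proof in Sachdeva & Vishnoi (2014).

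**Lemma 2 (Extrapolation weights)** *The weights in (2) satisfy $\sum_i|\omega_i|\le3^J$. For $u\in[0,1]$,*
$$\Big|(1-u^D)-\sum_i\omega_i(1-u^i)\Big|\le8e^{-J^2/(4D)}(1-u^D).$$

*Proof.* By the recurrence $T_{k+1}=2uT_k-T_{k-1}$, the absolute coefficients of $T_k$ sum to at most $3^k$. This gives the first claim.

Writing $u=\cos\varphi$ shows that $\mathbb ET_{|X|}(u)=\mathbb E\cos(X\varphi)=u^D$. The error is therefore $\mathbb E[(1-T_{|X|}(u))\mathbf 1\{|X|>J\}]$. Since $|T_k'|\le k^2$ on $[0,1]$,
$$0\le1-T_k(u)\le(2+k^2/D)\min\{1,D(1-u)\}\le(2+k^2/D)\frac{1-u^D}{1-e^{-1}}.$$
Apply Cauchy–Schwarz with $\mathbb E(2+X^2/D)^2\le11$ and $\mathbb P(|X|>J)\le2e^{-J^2/(2D)}$. □

**Lemma 3 (Stability of the graph teacher)** *The two stability claims in Theorem 2 hold.*

*Proof.* Let $\iota=\mathcal G(S_k)-\mathcal G(S_{k-1})$, and let $z'$ be the added record. The Efron–Stein inequality gives $\mathrm{Var}\,\mathcal G(S_k)\le k\,\mathbb E\iota^2$. For each test record, the change in $g$ is a difference of two log-increments, each in $[0,\Lambda]$.

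*Sparse populations.* Join two records if they share an item. A fixed record is joined to a random one with probability at most $n\Delta/N$. Let $Y$ count the records of $S_k$ within distance $L-1$ of $z'$, including $z'$. A test record is affected only if it is joined to one of them, so $|\iota|\le\Lambda Yn\Delta/N$.

Any two of these records lie in a tree rooted at $z'$ with $j\le2L-2$ other vertices. There are at most $C$ tree shapes and $N^j$ labelings. Integrating out leaves shows that each labeled tree occurs with probability at most $(n\Delta/N)^j$. Hence $\mathbb EY^2\le C(n\Delta)^{2L-2}$, and
$$\mathrm{Var}\,\mathcal G(S_k)\le C\Lambda^2(n\Delta)^{2L}/N\le C\Lambda^2N^{-1/2}.$$

*Depth one.* For a set $I$ of one or two items, let $\pi_I$ be the probability that a record contains $I$. Let $d_I\sim\mathrm{Bin}(k-1,\pi_I)$ count such records in $S_{k-1}$. Adding $z'$ raises $W$ or $W_y$ by at most $n^3$. If either rises, its previous value was at least $d_I$ for some $I$ contained in both $z$ and $z'$.

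Both $H_x$ and $H_{x,y}$ are nonnegative combinations of $1,W,W_y$. Each nonzero log-increment is therefore at most $\min\{\Lambda,n^3/d_I\}\le2n^3\Lambda/(1+d_I)$ for some such $I$. Averaging over $z$,
$$|\iota|\le2n^3\Lambda\sum_{I\subseteq z'}\frac{\pi_I}{1+d_I}.$$
There are at most $n^2$ terms, $z'$ is independent of the $d_I$, and
$$\mathbb E\frac{\pi_I^2}{(1+d_I)^2}\le\mathbb E\frac{2\pi_I^2}{(1+d_I)(2+d_I)}\le\frac2{k^2}.$$
The variance is thus at most $8n^{10}\Lambda^2/k\le8\Lambda^2N^{-1/4}$. □

**Lemma 4 (Moment-matched priors)** *In each case below, there are probability measures $\mu_0,\mu_1$ on $[0,1]$ with equal moments up to order $J\ge1$ and with the stated property.*

*(a) Fix $\pi\in(0,1)$ and an integer $K$ with $4(3J+1)/\pi\le K\le J^2$. With constants depending on $\pi$,*
$$\int(1-\pi\theta)^K\,d(\mu_0-\mu_1)\ge c\,e^{-CJ^2/K}.$$

*(b) The measure $\mu_0$ is supported on $[0,1/4]$, and $\mu_1(\{1\})\ge23^{-J}$.*

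*Proof.* In each case we construct a signed measure that annihilates polynomials of degree at most $J$, and normalize its positive and negative parts.

(a) Let $F(\varphi)=\sum_{|j|\le J}(1-\frac{|j|}{J+1})e^{ij\varphi}\ge0$ be the Fejér kernel. Push the signed measure $F(\varphi)\cos((2J+1)\varphi)$, taken with respect to the uniform probability on the circle, forward under $\theta=\sin^2(\varphi/2)$. Its total variation is at most $1$. All its frequencies exceed $J$ in absolute value, so it annihilates the required polynomials.

With $Y\sim\mathrm{Bin}(K,\pi)$, we have $(1-\pi\theta)^K=\mathbb E\cos^{2Y}(\varphi/2)$. The Fourier coefficients of this function are $b_\ell=\mathbb E\,4^{-Y}\binom{2Y}{Y+\ell}$, which decrease in $\ell\ge0$. Its integral against the signed measure is
$$\sum_{|j|\le J}\Big(1-\frac{|j|}{J+1}\Big)b_{2J+1+j}\ge(J+1)\,b_{3J+1}.$$
For $\ell\le Y/2$,
$$4^{-Y}\binom{2Y}{Y+\ell}\ge\frac{(1-\ell/Y)^\ell}{2\sqrt Y}\ge\frac{e^{-2\ell^2/Y}}{2\sqrt Y}.$$
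By Chebyshev's inequality, $\mathbb P(Y\ge\pi K/2)\ge1/2$. The integral is therefore at least $c(J/\sqrt K)e^{-CJ^2/K}$, and $J\ge\sqrt K$. Normalizing only increases it.

(b) Lagrange interpolation at $\theta_i=i/(4J)$, $0\le i\le J$, gives $p(1)=\sum_il_ip(\theta_i)$ whenever $\deg p\le J$. Here
$$\sum_i|l_i|\le\sum_i\frac{(4J)^J}{i!(J-i)!}\le(8e)^J.$$
Use $\delta_1-\sum_il_i\delta_{\theta_i}$, with $\mu_1$ its normalized positive part, and note that $1+(8e)^J\le23^J$. □

### A.2 Proof of Theorem 1

Represent a sample by its vector $\mathbf c=(c_z)$ of record counts. Under $\Pi_t$, these are independent $\mathrm{Poi}(tP_z)$ variables. In multi-index notation, the positive statistics of degree $L$ form the cone
$$\mathcal H_L=\Big\{\sum_{|\alpha|\le L}h_\alpha\binom{\mathbf c}{\alpha}:h_\alpha\ge0\Big\}.$$
By Vandermonde's identity, $\mathcal H_L$ is closed under shifts $\mathbf c\mapsto\mathbf c+\alpha$ with $\alpha\ge0$. For bounded $f$, the Poisson mass function gives
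$$\frac d{dt}\mathbb Ef(\mathbf c)=\sum_zP_z\,\mathbb E[f(\mathbf c+e_z)-f(\mathbf c)],\qquad 
\mathbb E\Big[\binom{\mathbf c}\alpha f(\mathbf c)\Big]=\frac{t^{|\alpha|}P^\alpha}{\alpha!}\,\mathbb Ef(\mathbf c+\alpha).\tag{5}$$

**Step 1: differentiation stays within the class.** Let $F_H(t)=\mathbb Ee^{-H(\mathbf c)}$. Pascal's rule gives
$$\partial_zH(\mathbf c):=H(\mathbf c+e_z)-H(\mathbf c)=\sum_{|\alpha|\le L-1}h_{\alpha+e_z}\binom{\mathbf c}\alpha.$$
Apply the first identity in (5), then $1-e^{-a}=\int_0^1ae^{-ua}du$, and then the second identity:
$$-F_H'(t)=\sum_zP_z\int_0^1\mathbb E\big[\partial_zH\;e^{-H-u\partial_zH}\big]du
=\sum_z\sum_{|\alpha|\le L-1}a_{z,\alpha}\,t^{|\alpha|}\int_0^1F_{H_{z,\alpha,u}}(t)\,du.$$
Here $a_{z,\alpha}=P_zP^\alpha h_{\alpha+e_z}/\alpha!\ge0$, and
$$H_{z,\alpha,u}(\mathbf c)=(1-u)H(\mathbf c+\alpha)+uH(\mathbf c+\alpha+e_z)$$
again belongs to $\mathcal H_L$.

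**Step 2: change of clock.** Put $\psi_H(\tau)=F_H(\tau^{1/L})$. For $\tau>0$,
$$-\psi_H'(\tau)=\frac1L\sum_{z,\alpha}a_{z,\alpha}\,\tau^{(|\alpha|+1)/L-1}\int_0^1\psi_{H_{z,\alpha,u}}(\tau)\,du.\tag{6}$$
Since $|\alpha|+1\le L$, every power of $\tau$ in (6) has a nonpositive exponent and is completely monotone.

We prove that $(-1)^k\psi_H^{(k)}\ge0$ by induction on $k$, simultaneously for all $H\in\mathcal H_L$. The case $k=0$ is clear. Suppose the claim holds through order $k$. Differentiate (6) $k$ times and multiply by $(-1)^k$. By Leibniz's rule, every term on the right is nonnegative, which proves the claim at order $k+1$. Differentiation under the integral is valid because (5) gives $|F_H^{(j)}|\le2^j$ uniformly in $H$.

By Bernstein's theorem, a bounded completely monotone function is the Laplace transform of a finite positive measure. This proves (3), and the measure has mass $e^{-H(\emptyset)}$.

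**Step 3: sharpness.** For $H=\binom{|S|}L$, we have $1-F_H(t)\asymp t^L$ as $t\to0$. If $0<L'<L$, then $F_H(\tau^{1/L'})$ is decreasing and nonconstant, with derivative zero at $0$. It is therefore not convex, and (3) fails with exponent $L'$.

**Step 4: logarithms.** Write $H/H(\emptyset)=1+V$, where $V\in\mathcal H_L$ and $V(\emptyset)=0$. Then
$$\log(1+V)=\int_0^\infty(1-e^{-\sigma V})\,e^{-\sigma}\frac{d\sigma}\sigma.$$
Apply (3) to each $\sigma V$. The resulting probability measures are weakly continuous in $\sigma$, because their Laplace transforms are continuous in $\sigma$. Tonelli's theorem and averaging over the test record give (4). □

### A.3 Proof of Theorem 2

If $m<N/\log N$, the bound follows from $|G(N)|\le\Lambda$. Otherwise, $\sqrt N+1\le t_i\le m/2$ for every $i$. Let $\bar G(t)=\mathbb E\mathcal G(\Pi_t)$.

*Bias.* Apply Lemma 2 with $u=\exp(-\theta N^L/D)$, so that $u^i=e^{-\theta t_i^L}$ and $u^D=e^{-\theta N^L}$. Integrate against the measures in (4). Lemma 1 gives $\mathbb E\phi_j(\Pi_N)\le C\Lambda$, and $D\le2J(2/\rho)^L$. Hence
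$$\Big|\bar G(N)-\sum_i\omega_i\bar G(t_i)\Big|\le C\Lambda e^{-J^2/(4D)}\le C\Lambda N^{-c\rho^L}.$$

*Noise.* The validation records are independent of the training records, and $|g|\le\Lambda$. Adding the validation error, the stability bound and the error in Lemma 1,
$$\mathbb E|\hat g_i-\bar G(t_i)|\le C\Lambda\big(m^{-1/2}+N^{-\gamma}+t_i^{-1/2}\big)\le C\Lambda N^{-\gamma}.$$
The weights amplify this by at most $3^J\le N^{\gamma/2}$. Finally, $|\bar G(N)-G(N)|\le C\Lambda/\sqrt N$. Adding the three errors proves the bound, and Lemma 3 gives the stability claims. □

### A.4 Proof of Theorem 3

**The populations.** For $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ on at most $4d^g$ vertices (Erdős & Sachs, 1963). Suppose $4d^{2L+3}\le N/8$. Disjoint copies of a bipartite double cover then give a $d$-regular bipartite graph of girth greater than $2L+2$, with $B\in[N/8,N/4]$ vertices on each side. Call the two sides *queries* and *carriers*.

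Each query $e$ owns private items, including $a_e$ and $b_e$. It also owns $d$ *slots*, each a set of one or two of its items, and hands one slot to each adjacent carrier. All remaining items are *spare*, and there will be at least $M/2$ of them. Given $w\le3/4$, the population has three kinds of records:

- Each carrier has probability $1/N$. Its history lists the items in its slots, and its next item is a uniform spare item.
- Each query $e$ has probability $w/B$, with history $a_e$ and next item $b_e$.
- The remaining mass goes to *fillers*, whose one-item history and next item are independent uniform spare items.

A slot is *seen* if its carrier occurs in the pilot. We use two facts.

(F1) The record types and spare items in the pilot have a law that does not depend on the slot contents. Given them, the pilot depends only on the contents of the seen slots.

(F2) Any $j$ specified slots of one query are all seen with probability at most $\rho^j$, since their carriers are distinct.

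Let $\mathcal E$ be the event that no spare item repeats among the full training sample and the test record, and that no carrier or query occurs more than $\log N$ times. For both $S_N$ and $\Pi_N$, we have $\mathbb P(\mathcal E^c)=O(1/N)$. Indeed, $M\ge N^3$, and each of these counts has mean at most $6$.

**Hidden switches.** In this subsection, set
$$J=\lceil\log N\rceil,\qquad K=\min\big\{J^2,\lfloor e^{-3}J(2\rho)^{-L}\rfloor\big\},\qquad d=2KL.$$
A query has $K$ gadgets. Gadget $k$ has items $v_{k,i,\sigma}$ on levels $0\le i\le L$ and tracks $\sigma\in\{0,1\}$. The items on levels $0$ and $L$ are shared by all gadgets of the query, with $v_{k,0,0}=a_e$ and $v_{k,L,0}=b_e$. The gadget has bits $\xi_{k,1},\dots,\xi_{k,L}$, and its $2L$ slots are
$$\{v_{k,i-1,\sigma},\ v_{k,i,\sigma\oplus\xi_{k,i}}\},\qquad1\le i\le L,\ \sigma\in\{0,1\}.$$
Call the gadget *good* if its bits have even parity. Its route from $a_e$ ends at $b_e$ exactly when it is good. These populations have $n,\Delta=O(\log^2N)$, so they are sparse.

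Let $\pi=(1-e^{-1})^L$, and take $\mu_0,\mu_1$ from Lemma 4(a), which applies when $\rho_0$ is small. Under prior $j$, each query independently draws $\theta_e\sim\mu_j$. Its gadgets are then independently good with probability $\theta_e$, with uniform bits given the parity.

**The pilot cannot distinguish the priors.** Call a bit *exposed* if either of its two slots is seen. Unless all $L$ bits of a gadget are exposed, its exposed bits are uniform regardless of $\theta_e$. If a query has at most $J$ fully exposed gadgets, the likelihood of its exposed bits is therefore a polynomial of degree at most $J$ in $\theta_e$. This polynomial has the same integral under both priors. By (F1) and (F2), the two laws of the pilot have total variation distance at most
$$B\binom K{J+1}(2\rho)^{L(J+1)}\le N\Big(\frac{eK(2\rho)^L}J\Big)^{J+1}\le\frac1N.\tag{7}$$

**The full graph distinguishes them.** Train on $\Pi_N$. Call $e$ *connected* if the sample contains its own record or all $L$ carriers on the route from $a_e$ in a good gadget. We claim that, on $\mathcal E$, $(A^L)_{a_eb_e}\ge1$ if and only if $e$ is connected.

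Sufficiency is immediate, since $A_{a_ea_e}\ge1$ once $a_e$ occurs. For necessity, take a shortest chain of co-occurrences from $a_e$ to $b_e$. It has at most $L$ steps, visits no spare item, and uses no carrier twice. If it left the items of $e$, it would give a closed trail of length at most $2L$ in the bipartite graph, contradicting the girth. So it uses the query record or only slots of $e$. In the latter case it must rise one level at each step, and it follows a good route.

On $\mathcal E$, all row sums of $A$ are polylogarithmic, so $W\le(\log N)^C$. The gain $\log(1-\lambda+\lambda Mq_S(y|x))$ on a test record is then as follows.

- A connected query gains $\log M-O(\log\log N)$. An unconnected query gains $O(1)$.
- A filler has $W=0$ and gains $0$.
- A carrier has $W_y=0$ and gains $\log(1-\lambda+\lambda/(1+W))$.

In the last case, each of the carrier's $d$ slots shares an item with a slot of another carrier. These $d$ carriers are distinct by the girth, and each is present independently with probability $1-e^{-1}$. Every history item that occurs in training contributes at least $1$ to $W$. Thus $W\to\infty$ in probability, uniformly in the bits.

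The gain always lies in $[\log(1-\lambda),\log M]$. Using Lemma 1 to return to a fixed sample size,
$$G(N)=-\beta+w\bar p\log M+O\Big(w\log\log N+\frac{\log M}{\sqrt N}\Big)+o(1),\qquad\beta=\frac BN\log\frac1{1-\lambda},\tag{8}$$
where $\bar p$ is the connection probability averaged over queries.

A query with $k$ good gadgets is connected with probability $1-e^{-Nw/B}(1-\pi)^k$. Under prior $j$, $\bar p$ is therefore an average of $B$ independent variables in $[0,1]$, with mean
$$p_j=1-e^{-Nw/B}\int(1-\pi\theta)^K\,d\mu_j.$$
Since $J^2/K\le1+C\rho^L\log N$, Lemma 4(a) gives
$$p_1-p_0\ge cN^{-C\rho^L}.$$
For small $\rho_0$, this exceeds $N^{-1/4}$. By Chebyshev's inequality, $|\bar p-p_j|\le(p_1-p_0)/8$ with probability $1-o(1)$.

**Part (a).** Take $w=3/4$. By (8), outside events of prior probability $o(1)$, the values of $G(N)$ under the two priors are separated by at least $cN^{-C\rho^L}\log M-C\log\log N$. By (7), under one of the priors any estimator misses by half this separation with probability at least $1/2-o(1)$.

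**Part (b).** Now $\rho^L\log N\le C_0^L$. Let $p_j^\circ=1-\int(1-\pi\theta)^Kd\mu_j$ and $p^\circ=(p_0^\circ+p_1^\circ)/2$. Both $p_1^\circ-p_0^\circ$ and $p^\circ$ are bounded below by a positive constant. Take $w=\beta/(p^\circ\log M)$, so that $p_j=p_j^\circ+o(1)$. Then (8) becomes
$$G(N)=\beta(\bar p/p^\circ-1)+o(1).$$
With probability $1-o(1)$, this is at least $c_0$ under prior $1$ and at most $-c_0$ under prior $0$. Apply (7). □

### A.5 Proof of Theorem 4

Use the populations of Section A.4 with $L=1$, $w=3/4$ and different slots. Set $J=\lfloor10^{-3}\log N\rfloor$, $K=24^J$ and $\ell=2\lceil C_1\log N\rceil$, where $C_1$ is a large constant.

Each query has $\ell/2$ slots equal to $\{a_e,b_e\}$. It also has $K$ competitor items $v_1,\dots,v_K$, with $\ell$ slots each. Under prior $j$, competitor $k$ independently draws $\theta_k\sim\mu_j$ from Lemma 4(b). Each of its slots is independently $\{a_e,v_k\}$ with probability $\theta_k$, and $\{a_e\}$ otherwise. Here $d=K\ell+\ell/2\le N^{1/100}$, so the bipartite graph exists and the populations are sparse.

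If at most $J$ slots of a competitor are seen, their contents have the same law under both priors. By (F1) and (F2), the two laws of the pilot have total variation distance at most
$$BK\binom\ell{J+1}\rho^{J+1}\le N^2(C\rho)^{J+1}.$$
This is $o(1)$ when $\rho_0$ is small enough.

For a test query $e$, items are ranked by their co-occurrence counts with $a_e$. Given the slot contents, the counts of $b_e$ and the competitors are binomial. Chernoff bounds, applied first to the slots and then to the counts, show that the following hold together with probability $1-o(1)$:

- The count of $b_e$ lies in $[0.45\ell,0.6\ell]$.
- Every competitor with $\theta_k\le1/4$ has count at most $0.4\ell$.
- Every competitor with $\theta_k=1$ has count at least $0.9\ell$.

By the girth, an item of another query shares at most one carrier with $a_e$. On $\mathcal E$, such items and spare items have count at most $\log N<0.4\ell$.

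Under prior $0$, only $a_e$ can therefore outrank $b_e$. Under prior $1$, the number of competitors with $\theta_k=1$ is binomial with mean at least $(24/23)^J\to\infty$. So at least ten of them outrank $b_e$, with probability $1-o(1)$.

Carriers and fillers have uniform spare targets, so their hit probability is at most $20/M$. Thus $\mathrm{Hit}(N)$ converges in probability to $3/4$ under prior $0$ and to $0$ under prior $1$. The total variation bound completes the proof. □

### A.6 Proofs of Corollaries 1–3

**Corollary 1.** Here $\Lambda=O(\log N)$. Theorem 2 gives error at most $\varepsilon\log N$ once $\rho^L\ge C\log(1/\varepsilon)/\log N$. Conversely, suppose $\varepsilon\ge(\log N)^{-1/2}$. By Theorem 3(a), this accuracy forces $\rho>\rho_0$ or $cN^{-C\rho^L}\le2\varepsilon$. Either condition gives $\rho^L\ge c\log(1/\varepsilon)/\log N$ when $\varepsilon_0$ is small. For smaller $\varepsilon$ in the stated range, use the bound at $(\log N)^{-1/2}$, which changes $\log(1/\varepsilon)$ by a factor of at most $4$. □

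**Corollary 2.** A wrong choice costs $|G(N)|$ and occurs only when $|\widehat G-G(N)|\ge|G(N)|$. The expected cost is thus at most $\mathbb E|\widehat G-G(N)|$. By Theorem 2, this is at most $1/\log N$ for large enough $C$. □

**Corollary 3.** Rescale time so that the rates sum to one, and treat the vertices as records. Let $H=\sum_e\prod_{z\in e}c_z\in\mathcal H_L$, where $e$ ranges over the edges. Then $\mathbb P(T>t)=\lim_{\sigma\to\infty}\mathbb Ee^{-\sigma H(\Pi_t)}$. By (3), $\tau\mapsto\mathbb P(T^L>\tau)$ is a pointwise limit of Laplace transforms of probability measures. It tends to $1$ as $\tau\to0$, so by the continuity theorem it is itself such a transform. □
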